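# “Go With the Winners” with Logarithmically Many Particles

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A “go with the winners” scheme keeps several runs of a randomized algorithm alive and replaces the runs that get stuck by copies of the others. Aldous and Vazirani [1] modelled the runs as particles descending a tree. They showed that a vertex at depth $d$ can be found in a number of steps polynomial in $d$ and in an imbalance parameter $\kappa$, although independent runs may need exponentially many. The price is a population of polynomial size, each member of which is a complete copy of the state of the underlying algorithm.

In this paper we show that almost all of that population is unnecessary. Given only $d$ and a bound $\kappa$, **$\log_2(\kappa d^2)+O(1)$ particles suffice to reach depth $d$ in polynomially many steps**. For any fixed $\eta>0$, a constant factor more particles bring the number of steps down to $O((\kappa d^3)^{1+\eta})$. We can then also sample a deep vertex approximately, and estimate the chance of reaching one.

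Conversely, every algorithm that takes polynomially many steps needs $\Omega(\log d)$ particles, already when $\kappa=d$. With a fixed number $s$ of particles and $\kappa\ge d$, the worst-case number of steps is $\kappa^{\Theta(d^{1/s})}$. All of this is in the model of [1], where a move is a call to a black box and can be neither undone nor replayed.

The result can also be read as a statement about boosting. Suppose a heuristic succeeds with a tiny probability $p$, and that $\kappa$ and $d$ are polynomial in $\log(1/p)$. Independent repetition needs about $1/p$ runs, and [1] reduces this to a polynomial in $\log(1/p)$. We show that only $O(\log\log(1/p))$ runs need exist at any one time, while the total work stays polynomial in $\log(1/p)$.

Our main tool applies to any scheme in which particles split and die independently. If such a scheme has $L$ deaths, we reproduce its output exactly in law with about $\log_2L$ particles. We do so by repeatedly removing the leaves of the family tree and merging the resulting chains. This operation is classical, both as Horton pruning of branching processes [4] and as the idea behind tree contraction [10]. It is also classical that a tree known in advance can be evaluated with logarithmically many registers [5]. But our tree is revealed only by growing it, and Brázdil, Esparza, Kiefer and Luttenberger [3] showed that in this situation every order of execution may need far more space. What we add is a way around this obstacle: we throw away the outcome of a successful trial, and later draw it again.

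The earlier polynomial-time guarantees that we know of, when implemented in this model, store at least of the order of $d$ vertices. Analyses of sequential Monte Carlo, including the recent one of Golowich et al. [6], use a population polynomial in the depth. The backtracking walk of Sinclair and Jerrum [14], recently applied to language models [12], must keep a whole path. Depth-first versions of “go with the winners” [7] must keep the pending branch points on a path. Memory has also been saved by replaying random seeds [9], which a black box does not allow (see section 7.1). On the negative side, [6] proves an $\Omega(\log d/\log\log d)$ bound on the number of particles for samplers that never look ahead. Our lower bound concerns search, and covers arbitrary algorithms with polynomially many steps.

## 2 Finding deep vertices with few particles

We are given a finite rooted tree of depth $d\ge2$. Each non-leaf $v$ carries a probability distribution on its children. A particle that starts at the root and follows these distributions visits $v$ with probability $p(v)$. Write $p(w|v)$ for the corresponding probability of visiting $w$ from $v$. Let $V_i$ be the set of vertices at depth $i$, and put
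$$a(j)=\sum_{w\in V_j}p(w),\qquad a(j|v)=\sum_{w\in V_j}p(w|v),\qquad \pi_j(w)=\frac{p(w)}{a(j)}\quad(w\in V_j).$$
We assume $a(d)>0$. Following [1], define
$$\kappa_{i,j}=\frac{a(i)}{a(j)^2}\sum_{v\in V_i}p(v)\,a(j|v)^2 .\tag{1}$$
Call the tree *$\kappa$-balanced* if $\kappa_{i,j}\le\kappa$ for all $0\le i<j\le d$. For $v\in V_i$, the number $a(i+1|v)$ is $0$ or $1$, so
$$a(i)/a(i+1)=\kappa_{i,i+1}\le\kappa.\tag{2}$$

An *algorithm with $s$ particles* has three operations:

- put a particle at the root;
- put a particle at the position of another particle;
- move a particle from a non-leaf to a random child.

The last operation is a *step*. Different steps are independent, and the algorithm learns only whether the new position is a leaf. It may toss coins and compute as it likes, but the root and the current positions of the particles are the only vertices available to it. Our algorithms are told $d$ and $\kappa$ and nothing else about the tree.

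**Theorem 1** *There are algorithms with the following guarantees on every $\kappa$-balanced tree of depth $d$.*

*(a) With $\lceil\log_2(\kappa d^2)\rceil+12$ particles and $O(\kappa^2d^5\log d)$ steps, one reaches depth $d$ with probability at least $0.99$.*

*(b) Fix $\eta>0$. Let $0<\varepsilon\le1/2$ and $n=\kappa d^3/\varepsilon^4$. With $O(\log n)$ particles and $O(n^{1+\eta})$ steps, one obtains an output whose law is within total variation distance $\varepsilon$ of $\pi_d$. One also obtains an estimate of $a(d)$ whose relative error is at most $\varepsilon$ with probability at least $1-\varepsilon$. The implied constants depend only on $\eta$.*

The natural first attempt is to let particles split and die independently, as in Algorithm 2 of [1], and to process them one at a time in a clever order. To see the difficulty, suppose each particle dies or splits in two with equal probability. Then the number of waiting particles is a simple random walk, whatever order is used. We would like to finish the smaller of two families first, but we learn which is smaller only by growing them.

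To describe what we do instead, we need some terminology. A *state* is a vertex together with an integer tag. A *splitting rule* $M$ is a randomized procedure that takes a state $x$, makes some steps, and then either *dies* or *splits* into two states located at a common vertex. In either case it also returns a *prize*, which is a multiset of vertices. The *$M$-process* from $x$ applies $M$ to $x$, then independently to each resulting state, and so on. Its total prize is the sum of all the prizes returned.

We count the particles that a rule uses in addition to the one holding its argument, which it leaves in place. A rule is *simple* if it uses one particle and its prize is either empty or the final position of that particle.

Our algorithms do nothing with prizes except add or discard them. So a prize may be stored as just its size, or as its size together with one uniformly random member, called its *representative*. To add two prizes, add the sizes and keep one of the two representatives, chosen with probability proportional to size.

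**Algorithm 1.** *“Pruning.”* Given a rule $M$, define a rule $M'$ as follows. On input $x$, start with an empty prize and repeat:

> Call $M(x)$ until a call splits, say into $x_1,x_2$. Collect the prize of that call only. Now make one trial call $M(x_1)$ and one trial call $M(x_2)$. If a trial dies, collect its prize. If a trial splits, remember only that it did. If both trials died, then die. If both split, then split into $x_1,x_2$. Otherwise replace $x$ by the $x_i$ whose trial split, and continue.

Let $M_0=M$ and $M_{k+1}=M_k'$, and let $x_0$ be a state at the root.

**Algorithm 2.** For $k=0,1,\ldots,K-1$, call $M_k(x_0)$ once. If the call dies, return its prize and stop. If it splits, discard the outcome. If all $K$ calls split, give up.

**Theorem 2** *Let $M$ be a simple splitting rule. Suppose the $M$-process from $x_0$ takes $N<\infty$ steps on average and has a random number $L$ of deaths, with $EL<\infty$. Let $K\ge1$.*

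*(a) Algorithm 2 uses at most $K$ particles, or $2K$ if representatives are kept, and takes at most $2^KN$ steps on average. It can be coupled with the $M$-process so that it either returns the total prize of that process or gives up, and it gives up only if $L\ge2^K$.*

*(b) For each integer $h\ge1$ there is an algorithm with the same coupling property that uses $O(2^h\lceil K/h\rceil)$ particles, representatives included, and takes at most $(h+2)^{\lceil K/h\rceil}N$ steps on average.*

Theorem 2 makes no assumption of balance. The parameter $\kappa$ enters only when we choose $M$.

The next result limits what can be done with fewer particles.

**Theorem 3** *Let $\kappa>1$, let $1\le s\le K$ be integers, and suppose $m=\lfloor(d/4)^{1/K}\rfloor\ge2$. There is a $\kappa$-balanced tree of depth $d$, with at most two children per vertex, with the following property. Any algorithm with $s$ particles that reaches depth $d$ with probability at least $1/2$ takes on average at least*
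$$2^{-K-1}\,\kappa^{\,m(K-s+1)/K}$$
*steps, even if it is designed for this tree.*

Suppose, for instance, that an algorithm succeeds with probability $1/2$ within $d^C$ steps on every $d$-balanced tree. Take $\kappa=d$ and $K=2s$. If $m\ge2$ then $2^K\le d/4$, so $d^C\ge2d^{m/2-1}$ and hence $m<2C+2$. This inequality also holds if $m<2$. Therefore
$$s>\frac{\log(d/4)}{2\log(2C+3)} .$$
Thus the order of the number of particles in Theorem 1 is optimal for the class of trees with $\kappa$ polynomial in $d$.

**Theorem 4** *For $1\le s\le d$, there is an algorithm with $s$ particles that takes $(\kappa d)^{O(sd^{1/s})}$ steps and reaches depth $d$ with probability at least $0.99$ on every $\kappa$-balanced tree.*

For fixed $s$, large $d$ and $\kappa\ge d$, Theorem 4 and Theorem 3 with $K=s$ give the worst-case bound $\kappa^{\Theta(d^{1/s})}$ announced in section 1. Theorem 4 comes from recursion on the depth, in the manner of Savitch [13], Bennett [2] and nested Monte Carlo [11]. Its bound is never better than $(\kappa d)^{O(\log d)}$, because every level of recursion pays a polynomial factor. Algorithm 2 recurses on the size of the family instead, and pays a factor of two per level.

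## 3 Proof of Theorem 2

Part (a) rests on the following lemma, in which $M$ need not be simple.

**Lemma 5** *Suppose the $M$-process from $x_0$ is almost surely finite. Consider this experiment: call $M(x_0)$; if the call dies, keep its prize and stop; otherwise discard the outcome and run the $M'$-process from $x_0$. The experiment can be coupled with the $M$-process so that the total prizes agree and $M'$ dies at most half as many times as $M$ does. Its mean number of steps is at most twice that of the $M$-process.*

**Proof.** We run the $M$-process in a wasteful way. Each state $x$ that arises first gets a trial call $M(x)$. If the trial dies, we accept it. If it splits, we discard it and say that $x$ is *promised*. A promise is redeemed by calling $M(x)$ until a call splits, and accepting that call.

Let $r(x)$ be the probability that $M(x)$ splits. With probability $1-r(x)$ the accepted call is distributed as a call conditioned to die. With probability $r(x)$ it is distributed as a call conditioned to split. So the accepted call, including everything that happens inside it, has exactly the law of $M(x)$. The accepted calls therefore form an $M$-process. As this process is finite, the order in which states are handled is immaterial.

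Let $c(x)$ be the mean number of steps in $M(x)$. If $r(x)>0$, Wald's identity shows that the mean cost of handling $x$ is
$$c(x)+r(x)\cdot\frac{c(x)}{r(x)}=2c(x).$$
If $r(x)=0$ it is $c(x)$. Whether a state arises is decided before it is handled, so the total mean cost at most doubles.

Now observe what $M'$ does to a promised state. It redeems the promise and gives the two new states their trials. If exactly one of them becomes promised, it goes on with that one. Otherwise it returns the zero or two promised states. Hence the experiment in the lemma performs exactly the operations of the wasteful process, and collects exactly the accepted prizes. Each death of $M'$ ends with two accepted deaths of $M$, and these pairs are disjoint. ∎

**Proof of (a).** Let experiment $k$ consist of the first $k$ rounds of Algorithm 2 followed, if it has not stopped, by the whole $M_k$-process from $x_0$. Experiment $0$ is the $M$-process. Experiment $k+1$ is obtained by applying Lemma 5 to the final part of experiment $k$.

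By induction, experiment $K$ has the same total prize as the $M$-process and takes at most $2^KN$ steps on average. Its final part, if reached, has at least one death and at most $L/2^K$ deaths. Algorithm 2 is experiment $K$ with the final part replaced by giving up.

The rule $M_{k+1}$ needs one particle more than $M_k$, to hold the common vertex of $x_1$ and $x_2$. It needs another if it keeps a representative. As $M_0$ uses one particle and the root needs none, the particle bounds follow. ∎

**Proof of (b).** We prune $h$ times while storing the successful trials, and only then discard what is stored. Let $M$ be any rule, with $N$ and $L$ as in the theorem.

*Records.* We define *$t$-records*, and rules $R_t$ acting on them, for $0\le t\le h$. Each record has a state as its *origin*. A $0$-record is a state and is its own origin, and $R_0=M$. Suppose $y$ is a $t$-record with origin $x$, and a call $R_t(y)$ splits into $t$-records $y_1,y_2$. Then $x$, the prize of the call and the pair $(y_1,y_2)$ together form a $(t+1)$-record with origin $x$.

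Given a $(t+1)$-record, the rule $R_{t+1}$ collects its prize and takes its pair as the current pair. It then calls $R_t$ on both members of the current pair and collects the prize of each call that dies.

- If both calls die, it dies.
- If both split, it splits into the two resulting $(t+1)$-records.
- If just one splits, it collects that call's prize, takes that call's pair as the current pair, and repeats.

An *attempt* at $x$ starts from the $0$-record $x$ and applies $R_0,\ldots,R_{h-1}$ in turn, each to the record produced by the previous call. It *fails* as soon as a call dies, and then returns that call's prize. Let $P_t(x)$ be the probability that the first $t$ calls split, and let $\nu_t(x)$ be the conditional law of the resulting $t$-record.

Let $\mathcal E_t$ consist of the first $t$ calls of an attempt at $x_0$ followed, if they all split, by the $R_t$-process from the resulting record. Nothing is discarded, so $\mathcal E_{t+1}$ is a rearrangement of $\mathcal E_t$, and each is a rearrangement of the $M$-process. Each death of $R_{t+1}$ ends with two deaths of $R_t$. So $R_h$ dies at most $L/2^h$ times.

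*Records can be drawn again.* We claim:

> (∗) If $y$ has law $\nu_t(x)$ and $R_t(y)$ splits, then given the prize and the origins $x_1,x_2$ of the returned records, those records are independent with laws $\nu_t(x_1)$ and $\nu_t(x_2)$.

This is trivial for $t=0$. Assume it for $t$, and run $R_{t+1}$ on a record of law $\nu_{t+1}(x)$. Condition on the origins and prizes seen so far and on which calls have died. By (∗) for $t$, the current pair then consists of independent $\nu_t$-records with the given origins. This holds at the start and again after each repetition. Conditioning on both calls splitting turns them into independent $\nu_{t+1}$-records. This proves (∗).

Define a rule $M^*$ on states as follows. On input $x$, make attempts at $x$ until one succeeds, and apply $R_h$ to its record. Return the prize of this last call and, if it splits, only the two origins. By (∗), the $M^*$-process from $x$ has the same law of origins and prizes as the $R_h$-process from a $\nu_h(x)$-record.

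Let $\mathcal E^*$ be this experiment: make one attempt at $x_0$; if it fails, return its prize; otherwise discard it and run the $M^*$-process from $x_0$. Then $\mathcal E^*$ can be coupled with the $M$-process so that the total prizes agree and $M^*$ dies at most $L/2^h$ times.

*The cost.* Let $J(x,x')$ be the mean number of splits into $(x,x')$ in the $M$-process. A split of $R_t$ gives rise to a split of $R_{t+1}$ with the same origins exactly when both of its records split. By (∗) and induction, the $R_t$-process in $\mathcal E_t$ has on average $J(x,x')P_t(x)P_t(x')$ splits with origins $(x,x')$. So its mean number of calls with origin $x$ is
$$I_t(x)=P_t(x)\Big(1_{\{x=x_0\}}+\sum_{x'}\big(J(x,x')+J(x',x)\big)P_t(x')\Big).$$
In particular $I_t(x)/P_t(x)$ is non-increasing in $t$.

Let $c_t(x)$ be the mean number of steps taken by $R_t$ on a $\nu_t(x)$-record. Since $\mathcal E_t$ rearranges the $M$-process, $\sum_xI_t(x)c_t(x)\le N$.

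In $\mathcal E^*$ there are on average $I_h(x)$ calls $M^*(x)$. For each $0\le t\le h$, such a call directly applies $R_t$ to a $\nu_t(x)$-record $P_t(x)/P_h(x)$ times on average. The initial attempt costs at most $N$. Hence the mean cost of $\mathcal E^*$ is at most
$$N+\sum_{t=0}^h\ \sum_{x:\,P_h(x)>0}\frac{I_h(x)}{P_h(x)}P_t(x)c_t(x)\ \le\ N+\sum_{t=0}^h\sum_xI_t(x)c_t(x)\ \le\ (h+2)N .$$

A $t$-record occupies $O(2^t)$ particles, and a running call to $R_t$ holds a bounded number of records. So $M^*$ uses $O(2^h)$ particles more than $M$. Now iterate the passage from $M$ to $M^*$ a total of $\lceil K/h\rceil$ times, exactly as in (a), and give up if the final process is reached. ∎

## 4 Proof of Theorem 1

We apply Theorem 2 to a version of Algorithm 2 of [1]. As in Algorithm 3 of that paper, we learn the splitting rates one level at a time.

Given integers $0=e_0\le e_1\le\cdots$, put $\mu_i=2^{e_i}a(i)$. Say that $e_0,\ldots,e_{j-1}$ are *calibrated* if $1/2\le\mu_i\le4$ for all $i<j$. During round $j$ we have such integers, and we provisionally set $e_j=e_{j-1}$. By (2),
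$$\frac1{2\kappa}\le\mu_j\le4.\tag{3}$$

The simple rule $M$ of round $j$ acts on a state $(v,t)$ as follows. If $t>0$, it splits into two copies of $(v,t-1)$. If $t=0$, it moves to a random child $w$, at depth $i$ say.

- If $i=j$, it dies with prize $\{w\}$.
- If $i<j$ and $w$ is a leaf, it dies.
- Otherwise it continues from the state $(w,e_{i+1}-e_i)$.

All other prizes are empty. The starting state is $(\text{root},e_1)$. Let $S(A)$ be the number of members of the total prize lying in $A\subseteq V_j$, and let $S=S(V_j)$.

The next lemma is essentially Lemma 2 of [1].

**Lemma 6** *If $e_0,\ldots,e_{j-1}$ are calibrated, then $EL\le N\le4d$, and*
$$ES(A)=\mu_j\pi_j(A),\qquad ES^2\le2\kappa d\,\mu_j^2 .$$

**Proof.** The mean number of arrivals at $v\in V_i$ is $2^{e_i}p(v)$. This gives $ES(A)$, and also $N=\sum_{i=1}^j\mu_i\le4d$. Every death follows a step of its own, so $EL\le N$.

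Two distinct arrivals at depth $j$ have a last common arrival, at some $v\in V_i$. Here $i\le j-2$, since there is no splitting at depth $j-1$. They descend from different copies among the $2^{e_{i+1}-e_i}$ made at $v$. These copies evolve independently, and each yields $2^{e_j-e_{i+1}}a(j|v)$ arrivals at depth $j$ on average. Thus by (1),
$$ES(S-1)\le\sum_{i=0}^{j-2}2^{2e_j-e_i}\sum_{v\in V_i}p(v)a(j|v)^2=\mu_j^2\sum_{i=0}^{j-2}\frac{\kappa_{i,j}}{\mu_i}\le2\kappa(j-1)\mu_j^2 .$$
Finally, $ES=\mu_j\le2\kappa\mu_j^2$ by (3). ∎

*Calibration.* A *batch* consists of $B=\lceil64\kappa d\rceil$ independent simulations by Theorem 2, run one after another, with $2^K\ge32dB$. A simulation that gives up counts as $S=0$.

By Markov's inequality, the chance that some simulation in a batch gives up is at most $4dB/2^K\le1/8$. By Chebyshev's inequality, the average of $B$ true copies of $S$ lies outside $[\mu_j/2,\,3\mu_j/2]$ with probability at most $8\kappa d/B\le1/8$.

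Take the median of the averages of $O(\log(d/\varepsilon))$ batches, and divide it by $2^{e_{j-1}}$. With probability at least $1-\varepsilon/(4d)$, the result $\hat a$ satisfies
$$a(j)/2\le\hat a\le3a(j)/2.\tag{4}$$
If $\hat a=0$, stop with failure. Otherwise end the round by fixing
$$e_j=\max\big(e_{j-1},\ \lceil\log_2(1/\hat a)\rceil\big).\tag{5}$$
Under (4), the new $\mu_j$ is at least $2/3$ and at most $\max(\mu_{j-1},4)=4$. Since $\mu_0=1$, all $d$ rounds are calibrated and satisfy (4) with probability at least $1-\varepsilon/4$.

Below, mean costs are counted only up to the end of the first round that violates (4). We stop the algorithm when its cost reaches $4/\varepsilon$ times our bound on this mean. That adds at most $\varepsilon/4$ to the chance of failure.

**Proof of (a).** Take $\varepsilon=0.01$ and $K=\lceil\log_2(\kappa d^2)\rceil+12$, so that $2^K\ge32dB$. Run rounds $1,\ldots,d$ using Theorem 2(a) without representatives, and halt as soon as a particle stands at depth $d$. If (4) holds in round $d$ then $\hat a>0$, so this does happen. There are $O(\kappa d^2\log d)$ simulations, each of mean cost at most $2^K\cdot4d=O(\kappa d^3)$. ∎

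**Proof of (b).** Use Theorem 2(b). Run rounds $1,\ldots,d-1$. Then simulate the process of round $d$ a total of $B'=\lceil128\kappa d/\varepsilon^3\rceil$ times and add the prizes. Let $\bar S$ be the size of the sum, and $\bar S(A)$ the number of its members in $A$. Output its representative, or fail if $\bar S=0$. Estimate $a(d)$ by $\bar S/(B'2^{e_d})$.

Let $K$ be the least integer with $2^K\ge\max(32dB,\ 16dB'/\varepsilon)$. Then $2^K=O(n)$, and the chance that one of the last $B'$ simulations gives up is at most $\varepsilon/4$.

For true copies of the process, Lemma 6 gives $\operatorname{var}(\bar S/E\bar S)\le(\varepsilon/4)^3$. So the estimate has relative error more than $\varepsilon$ with probability at most $\varepsilon/64$. Also, reading $0/0$ as $0$, for every $A\subseteq V_d$ we have
$$\Big|\pi_d(A)-E\frac{\bar S(A)}{\bar S}\Big|=\Big|E\Big[\frac{\bar S(A)}{\bar S}\Big(\frac{\bar S}{E\bar S}-1\Big)\Big]\Big|\le(\varepsilon/4)^{3/2}\le\varepsilon/4 .$$
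The errors from calibration, from the cost limit, from giving up and from this last stage add up to at most $\varepsilon$.

The number of steps is at most
$$O\Big(\varepsilon^{-1}\big(\kappa d^3\log(d/\varepsilon)+\kappa d^2\varepsilon^{-3}\big)\Big)\cdot(h+2)^{\lceil K/h\rceil}=O(n\log n)\cdot(h+2)^{\lceil K/h\rceil}.$$
Choose a constant $h$ with $h^{-1}\log_2(h+2)\le\eta/2$. Then this is $O(n^{1+\eta})$, and the number of particles is $O(\log n)$. ∎

## 5 Proof of Theorem 3

*The tree.* Define words of brackets by letting $W_0$ be empty and $W_k$ be $m$ consecutive copies of $[\,W_{k-1}\,]$. The length of $W_K$ is $2(m+\cdots+m^K)\le4m^K-4<d$. Put dots in front of $W_K$ to make a word of length $d$. Let $\theta=\kappa^{-1/K}$. The $i$th symbol governs the passage from depth $i-1$ to depth $i$:

- At a dot there is one child.
- At an opening bracket there are two children: a *good* one, with probability $\theta$, and a *bad* one.
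- At a closing bracket there is one child if the choice at the matching opening bracket was good. Otherwise the vertex is a leaf.

Condition on reaching depth $i$. At most $K$ brackets are open, and the choices made at them are still independent, each good with probability $\theta$. If $c$ of these brackets close within the first $j$ symbols, then $a(j|v)$ is a constant times the indicator that these $c$ choices are good. So $\kappa_{i,j}=\theta^{-c}\le\kappa$.

The idea of the proof is this. An algorithm that needs all its particles to get through the inside of a bracket has staked everything on a choice it has not yet seen. It must win $m$ such bets in a row.

*Visits.* Regard each step of the algorithm as creating a new *visit*, which is a child of the visit from which the step was taken. The root counts as a visit, and copying puts two particles on the same visit. The *load* of a visit is the number of particles on it or on its descendants. After a visit is created, a particle can enter its subtree only by being copied from a particle already there.

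A *$k$-entrance* is a visit at a depth where one of the copies of $W_k$ in the construction begins. For $k<K$ it is created at an opening bracket, and is therefore good or bad. It is *crossed* when a visit in its subtree is first created at the depth where that copy of $W_k$ ends. In particular, a $0$-entrance is crossed as soon as it is created. The *width* of a crossed entrance is its largest load from its creation to its crossing, inclusive.

Whether an entrance is good affects nothing that the algorithm sees until the crossing step reports a leaf or a non-leaf. Therefore:

> (†) For $k<K$, given everything observed before the step that crosses a $k$-entrance, and given the decision to take that step, the entrance is good with probability $\theta$.

The same information determines all loads up to and including that step.

Let $T$ be the mean number of steps, which we may assume finite. Let $F(k,t)$ be the mean number of crossed $k$-entrances of width at most $t$. Then $F(k,0)=0$ and $F(0,t)\le T$. The probability of reaching depth $d$ is at most $F(K,s)$.

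**Lemma 7** *For $1\le k\le K$ and $t\ge1$,*
$$F(k,t)\le F(k-1,t-1)+\theta^mF(k-1,t).$$

**Proof.** Each $(k-1)$-entrance $u$ belongs to a unique $k$-entrance $v$, namely its ancestor at the start of the enclosing $W_k$. It lies in one of $m$ *positions*, one for each copy of $W_{k-1}$ in $W_k$. Call $u$ *decisive* if it is crossed and, at some time from its creation to its crossing, its load equals that of $v$.

From that time on, every particle in the subtree of $v$ lies in the subtree of $u$. An entrance that is going to be crossed has positive load until it is crossed. Distinct entrances in the same position have disjoint subtrees. It follows that $v$ has at most one decisive entrance in each position.

Suppose $v$ is crossed with width at most $t$. Let $u_1,\ldots,u_m$ be the $(k-1)$-entrances on the path that crosses it. They are all good, they are crossed in this order before $v$ is, and each has width at most $t$.

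Consider first those $v$ for which some $u_i$ has width at most $t-1$. Different $v$ give different $u_i$, so the mean number of these $v$ is at most $F(k-1,t-1)$.

For the remaining $v$, each $u_i$ has load $t$ at some time up to its crossing. The load of $v$ is then at most $t$, so $u_i$ is decisive.

Now fix any $k$-entrance $v$, identified by the time of its creation. Let $\tau_1$ be the time at which a decisive entrance of $v$ in position $1$, of width at most $t$, is crossed. For $i>1$, let $\tau_i$ be the time after $\tau_{i-1}$ at which a decisive entrance of $v$ in position $i$ is crossed. These times are infinite if there is no such crossing. Each is recognizable before the crossing step reports its result. So by (†),
$$P(\tau_1,\ldots,\tau_m<\infty\text{ and all $m$ entrances are good})\le\theta^mP(\tau_1<\infty).$$
By uniqueness of decisive entrances, the event on the left occurs for each of the remaining $v$. Summed over $v$, the right side is at most $\theta^mF(k-1,t)$. ∎

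Put $\delta=\theta^m\le1$. Induction on $k$ using Lemma 7 gives
$$F(k,t)\le T\,2^k\,\delta^{\,k-t+1}.$$
Hence $1/2\le F(K,s)\le T\,2^K\kappa^{-m(K-s+1)/K}$, which is Theorem 3. ∎

## 6 Proof of Theorem 4

Let $m=\lceil d^{1/s}\rceil$ and $\Lambda=\lceil80\kappa sd\rceil$. We use the rounds of section 4 with a different estimator. In round $j$, suppose $e_0,\ldots,e_{j-1}$ are calibrated and $e_j=e_{j-1}$.

For $1\le t\le s$, cut the interval $[0,j]$ at the multiples of $m^t$ to form *blocks of rank $t$*. There are at most $sd$ blocks in all, and just one of rank $s$. To *traverse* a block $I=[i,i']$ from $v\in V_i$, make at most $n_I$ independent tries from $v$. Return the endpoint of the first successful try, or fail if there is none.

- If $I$ has rank $1$, then $n_I=2^{e_{i'}-e_i}$. A try fails at once with probability $1-1/\Lambda$. Otherwise it walks down from $v$, and succeeds if it reaches depth $i'$.
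- If $I$ has higher rank and consists of $m'\le m$ blocks of the next lower rank, then $n_I=\Lambda^{m'-1}$. A try traverses these blocks in turn, and fails if any of them does.

Each rank needs one particle, so traversing $[0,j]$ from the root needs $s$.

Define
$$Q_I(v,w)=\Lambda^{-1}2^{e_{i'}-e_i}p(w|v),\qquad Q_I(v)=\sum_{w\in V_{i'}}Q_I(v,w).$$
Suppose one try ends at $w$ with probability $g(v,w)$, and put $g(v)=\sum_wg(v,w)$. The traversal returns $w$ with probability $g(v,w)\sum_{l=0}^{n_I-1}(1-g(v))^l$. This lies between $n_Ig(v,w)(1-n_Ig(v))$ and $n_Ig(v,w)$.

Induction on the rank gives $n_Ig(v,w)\le Q_I(v,w)$. A second induction then shows that traversing $[0,j]$ returns $w$ with a probability $q(w)$ satisfying
$$\frac{\mu_j}{\Lambda}\pi_j(w)\Big(1-\sum_IQ_I(w_I)\Big)\le q(w)\le\frac{\mu_j}{\Lambda}\pi_j(w).$$
Here the sum is over all blocks, and $w_I$ is the ancestor of $w$ at the start of $I$. By the Cauchy–Schwarz inequality and (1),
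$$\sum_w\pi_j(w)Q_I(w_I)=\frac{2^{e_{i'}-e_i}}{\Lambda\,a(j)}\sum_{v\in V_i}p(v)\,a(j|v)\,a(i'|v)\le\frac{\kappa\mu_{i'}}{\Lambda\mu_i}\le\frac{8\kappa}{\Lambda}.$$
So the traversal succeeds with probability between $0.9\mu_j/\Lambda$ and $\mu_j/\Lambda$.

By (3) and a Chernoff bound, $O(\kappa\Lambda\log d)$ traversals give an estimate satisfying (4) with probability at least $1-1/(100d)$. We then fix $e_j$ by (5) and go to the next round. With probability at least $0.99$, every round satisfies (4), and then a particle reaches depth $d$ in the last round.

In a calibrated round, (2) gives $n_I\le8a(i)/a(i')\le8\kappa^m$ for blocks of rank $1$. A traversal of $[0,j]$ therefore takes at most $8d\kappa^m\Lambda^{(m-1)(s-1)}$ steps, and we stop with failure if one takes longer. The total is $(\kappa d)^{O(sm)}$. ∎

## 7 Miscellaneous remarks

### 7.1 Retreat and replay

Any Markov chain with killing unrolls into a tree of the kind considered here, and a particle need only store the current state of the chain. For simulated annealing, the motivating example in [1], this is a single configuration. A configuration does not record its own history, so there is no way to move to the parent.

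The question changes if moves can be undone or replayed. A particle that can retreat can perform the walk of [14] by itself. If the coins behind each move are recorded, any earlier vertex can be recomputed from the root, and checkpointing [8] makes this cheap. Theorem 3 does not apply in those settings. Theorem 1 needs neither ability. Besides its particles, it stores only the integers $e_i$ and some tags and counters.

### 7.2 Strahler numbers

The family tree of $M'$ is obtained from that of $M$ by deleting the leaves and merging chains of only children. So Algorithm 2, when it does not give up, stops at the value of $k$ equal to the Horton–Strahler order of the simulated tree, a single leaf having order $0$. Up to an additive constant, this is the number of registers needed to evaluate that tree when it is known in advance [5]. Thus the gap between online and offline execution found in [3] disappears for splitting rules, provided that calls may be repeated and only the law of the total prize matters.

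### 7.3 What remains open

Our bounds on the number of particles match for the class of trees with $\kappa$ polynomial in $d$, but not at the two extremes. When $\kappa$ is superpolynomial in $d$, we do not know whether $O(\log d)$ particles suffice for a number of steps polynomial in $\kappa$ and $d$. When $\kappa>1$ is a constant, Theorem 3 with $K=2s$ shows that polynomially many steps require $\Omega(\log d/\log\log d)$ particles, while Theorem 1 uses $O(\log d)$.
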